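# Nonmonotone Curvilinear Line Search Methods and Third Order Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferris, Lucidi and Roma proved that the limit points of a nonmonotone curvilinear line search method satisfy the second order necessary conditions when $f$ is $C^2$ and has a compact level set. We add to their scheme a randomized probe that uses no third derivative and no Lipschitz constant. Their guarantees on limit points are retained. If $f$ is $C^3$, then almost surely every limit point also satisfies the third order necessary conditions. If the third derivative is $L$-Lipschitz on $\mathbb R^n$, then almost surely every limit point $x_*$ satisfies
$$f(y)\ge f(x_*)-10^5n\max\{4L,\theta\}\,\|y-x_*\|^4\qquad\text{for all }y,$$
where $\theta>0$ is a parameter of the method. The same inequality with an additive error $\varepsilon$ is reached after $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ probes in expectation, and this count does not depend on $n$. We also show that reducing the factor $n$ in polynomial time is equivalent to better approximation of the maximum of a cubic form on the sphere.

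## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ has a continuous gradient $g$ and Hessian $H$, and the level set $\Omega_0=\{x: f(x)\le f(x_0)\}$ of the starting point is compact. We put $\Gamma=f(x_0)-\min f$. The third derivative, when it exists, is denoted by $T(x)$. We write $T[h]^3$ for $T[h,h,h]$ and $T[h]$ for the matrix $T[h,\cdot,\cdot]$. Norms are Euclidean or induced by the Euclidean norm.

McCormick [11] and Moré and Sorensen [12] proposed searching along a curve such as $x+\alpha^2s+\alpha d$, where $s$ is a Newton-type direction and $d$ is a direction of negative curvature. Ferris, Lucidi and Roma [6] combined this search with the nonmonotone scheme of [7]. Their main result [6, Theorem 3.4] states that every limit point has zero gradient and a positive semidefinite Hessian. It also states that the whole sequence converges if the Hessian is nonsingular at one limit point.

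These conditions do not exclude degenerate saddles. For $f(x)=x^3+x^4$ and $x_0>0$, Newton's iterates form a run of the algorithm of [6]. They converge to $0$, which is not a local minimum point.

Later research has supplied complexity bounds for second order line searches [15] and convergence of the iterates under the Kurdyka–Łojasiewicz property [14, 17]. Doikov and Grapiglia [5] and He and Zhang [8] exploit a Lipschitz third derivative without evaluating it. The guarantees in all these papers concern first or second order stationarity.

The *third order necessary conditions* are
$$g(x)=0,\qquad H(x)\succeq0,\qquad T(x)[d]^3=0\ \text{ whenever }H(x)d=0 .$$
The work closest to ours is that of Anandkumar and Ge [1], whose method converges to such points. It evaluates $T$ and uses Lipschitz constants of both $H$ and $T$. An adaptive version is given in [18]. It is also shown in [1] that finding fourth order local minima is NP-hard. Cartis, Gould and Toint [3] treat conditions of any order, but their steps minimize Taylor polynomials globally, which is NP-hard from degree three on.

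We aim at a stronger property than third order stationarity, namely
$$f(y)\ \ge\ f(x)-\varepsilon-K\|y-x\|^4\qquad\text{for all }y\in\mathbb R^n, \tag{1}$$
with $K$ independent of the sizes of $H(x)$ and $T(x)$. For $\varepsilon=0$, inequality (1) implies the third order conditions. The converse fails. For example, the origin satisfies these conditions for
$$f(x)=\tfrac\lambda2x_1^2-x_1x_2^2+\|x\|^4,\qquad\lambda>0,$$
and the Lipschitz constant of $T$ is $24$ for every $\lambda$. But $f(t^2/\lambda,t)=(1-\frac1{2\lambda})t^4+O(t^6)$, so (1) fails at the origin when $\varepsilon=0$ and $\lambda$ is small. Nor does (1) follow from local minimality, as Section 5 shows.

We obtain the following results for a method that uses only $f$, $g$ and $H$.

- For $f\in C^2$, the guarantees of [6] on limit points hold in every run.
- For $f\in C^3$, the limit points almost surely satisfy the third order conditions. No Lipschitz assumption is needed.
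- If $T$ is $L$-Lipschitz on $\mathbb R^n$, the limit points almost surely satisfy (1) with $\varepsilon=0$ and $K=10^5n\max\{4L,\theta\}$. For $\varepsilon>0$, the expected number of gradients and Hessians needed to reach (1) is $O(\Gamma/\varepsilon)$, up to logarithmic factors and independently of $n$.

Purely asymptotic statements could also be obtained by dense sampling, at a cost exponential in $n$. The evaluation bound is therefore an essential part of the result. To our knowledge, no earlier method with polynomial work per iteration guarantees (1) with such a constant.

Several ingredients are borrowed. Contracting a cubic form with a random vector and recovering a direction by polarization comes from [9, 10]. Trying both signs of a step under third order smoothness appears in [2]. Estimate (8) below has the form of an inequality that Nesterov [13] proved for convex functions. The return to a stored point follows the watchdog technique [4] and [6, 7].

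Section 2 defines the algorithm and Section 3 proves the main theorem. Section 4 discusses the search directions and a deterministic variant. Section 5 examines the factor $n$.

## 2 Nonmonotone stabilization algorithm with probes

Let $\chi(x)=\max\{\|g(x)\|,-\lambda_{\min}(H(x))\}$. For directions $s,d$ at a point $x$, put
$$w=-g(x)^Ts-\tfrac12d^TH(x)d .$$
The directions used in line searches must satisfy two conditions, which are modelled on Conditions 1 and 3 of [6].

**Condition 1.** *We have $g(x)^Ts\le0$, $g(x)^Td\le0$ and $d^TH(x)d\le0$. If $\chi(x)>0$, then $w>0$. If $\chi(x)=0$, then $s=d=0$.*

**Condition 2.** *In every run the directions are bounded. Along any subsequence of line searches, $w\to0$ implies $s\to0$, $d\to0$ and $\chi(x)\to0$.*

**Nonmonotone line search procedure**

*Data:* $x,s,d$, a reference value $F\ge f(x)$, and $\gamma,\beta\in(0,1)$.

Return $x+\alpha^2s+\alpha d$ for the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
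$$f(x+\alpha^2s+\alpha d)\le F-\gamma\alpha^2w .$$

The next procedure tries to lower $f$ by $\delta$ within distance $r$. Let $H_+$ be the matrix obtained from $H$ by replacing its negative eigenvalues with zero.

**Probe procedure**

*Data:* $x$, numbers $r,\delta>0$, and a unit vector $\xi$.

*Step 1:* Set
$$A=H(x)_++\frac{\delta}{r^2}I,\qquad W=\delta^{1/2}A^{-1/2},\qquad \psi(u)=\frac{f(x+Wu)-f(x)}{\delta}. \tag{2}$$

*Step 2:* Let $u_1=\nabla\psi(0)/\|\nabla\psi(0)\|$, or any unit vector if $\nabla\psi(0)=0$. Let $u_2$ be a unit eigenvector for the least eigenvalue of $\nabla^2\psi(0)$. Let $v$ be a unit eigenvector of
$$D=\nabla^2\psi(\xi)-\nabla^2\psi(0)$$
for an eigenvalue of largest modulus.

*Step 3:* Evaluate $\psi$ at the twelve points $\pm u$, where
$$u\in U=\{u_1,\ u_1/2,\ u_2,\ \xi,\ (\xi+v)/2,\ (\xi-v)/2\}.$$
If $\psi(u')\le-1$ at one of these points $u'$, the probe *succeeds* and returns $x+Wu'$. Otherwise it *fails*.

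Since $\|W\|\le r$, a successful probe moves by at most $r$ and lowers $f$ by at least $\delta$.

Fix $\theta>0$. The pairs $(r,\delta)$ are taken from the grid
$$r=2^j,\qquad \delta=2^l\theta r^4,\qquad j\in\mathbb Z,\quad l=0,1,2,\dots$$
They are drawn from a distribution $\pi$ that gives positive mass to every pair. The *default* distribution has masses proportional to $(1+j^2)^{-1}(1+l^2)^{-1}$.

**Nonmonotone Stabilization Algorithm with Probes (NMP)**

*Data:* $a_0=x_0$, an integer $N\ge1$, numbers $\Delta_i\to0$, and $\gamma,\beta,\theta,\pi$.

For $i=0,1,2,\dots$ perform the following *cycle*.

*Step 1:* Perform a line search from $a_i$ with $F=f(a_i)$.

*Step 2:* Take at most $N-1$ further steps. From the current point $x$, each step is one of the following:

- (a) any step of length at most $\Delta_i$, taken without evaluating $f$;
- (b) if $f(x)\le f(a_i)$, a line search with any $F\in[f(x),f(a_i)]$.

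*Step 3:* Among $a_i$ and the iterates of this cycle at which $f$ was evaluated, let $b_i$ be one with the least value.

*Step 4:* Independently of each other and of the past, draw $(r,\delta)$ from $\pi$ and draw $\xi$ uniformly from $\{\pm n^{-1/2}\}^n$. Probe at $b_i$. Let $a_{i+1}$ be the returned point if the probe succeeds, and $b_i$ otherwise.

The sequence $\{x_k\}$ lists, in order, the points $a_i$ and the iterates of Steps 1 and 2. All free choices depend only on the past.

**Remark.** Apart from the probe, NMP differs from the algorithm of [6] mainly in that each cycle restarts from the best stored point with a fresh reference value. It also does not stop at a stationary point, because a later probe may leave that point.

## 3 Convergence analysis

The first lemma does not depend on the random draws.

**Lemma 3.1** *Let $f\in C^2$, let $\Omega_0$ be compact, and let Conditions 1 and 2 hold. In every run of Algorithm NMP:*

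*(a) each line search terminates, and $f(a_{i+1})\le f(b_i)\le f(a_i)$;*

*(b) $\chi(a_i)\to0$ and $\|x_{k+1}-x_k\|\to0$;*

*(c) $\{x_k\}$ is bounded, and $\{x_k\}$, $\{a_i\}$ and $\{b_i\}$ have the same limit points.*

**Proof** Taylor's theorem and $g(x)^Td\le0$ give
$$f(x+\alpha^2s+\alpha d)\le f(x)-\alpha^2w+\alpha^2\eta(\alpha),\qquad \eta(\alpha)\to0\ \text{ as }\alpha\to0. \tag{3}$$
Thus a search with $w>0$ terminates. If $w=0$, then $s=d=0$ and $\alpha=1$ is accepted. The inequalities in (a) follow from Steps 3 and 4. In particular, the numbers $e_i=f(a_i)-f(a_{i+1})$ are nonnegative and tend to zero.

Every line search starts in $\Omega_0$ and uses bounded directions. Since $H$ is uniformly continuous on bounded sets, one function $\eta$ serves in (3) for the whole run. Hence $\alpha$ is bounded away from zero along any subsequence on which $w$ is bounded away from zero.

A search in cycle $i$ that returns $x^+$ satisfies
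$$\gamma\alpha^2w\le F-f(x^+)\le f(a_i)-f(b_i)\le e_i .$$
It follows that $w\to0$. By Condition 2, $\chi(a_i)\to0$ and the line search steps tend to zero.

Steps of type 2(a) have length at most $\Delta_i$. A successful probe in cycle $i$ moves by at most $r\le(\delta/\theta)^{1/4}\le(e_i/\theta)^{1/4}$. A cycle has at most $N$ steps before its probe. Therefore the diameter of the set formed by the iterates of cycle $i$ and $a_{i+1}$ tends to zero. As $a_i\in\Omega_0$, this completes the proof of (b) and (c). □

In the next three lemmas $f\in C^3$ and $\Omega_0$ is compact. Define
$$\omega(r)=\max\{\|T(y)-T(x)\|: x\in\Omega_0,\ \|y-x\|\le r\},$$
so that $\omega(r)\to0$ as $r\to0$. A pair $(r,\delta)$ is called *admissible* if $2r^3\omega(r)\le\delta$.

Let $\tau=290\sqrt n$, let $A$ be as in (2), and put $\|h\|_A=(h^TAh)^{1/2}$. We say that $x$ is *settled* at $(r,\delta)$ if, for all $h$,
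$$|g(x)^Th|\le6\delta^{1/2}\|h\|_A,\qquad H(x)\succeq-\frac{3\delta}{r^2}I,\qquad |T(x)[h]^3|\le\tau\delta^{-1/2}\|h\|_A^3 . \tag{4}$$
For a fixed pair, the settled points form a closed set, because $g$, $H$, $H_+$ and $T$ are continuous.

**Lemma 3.2** *Let $(r,\delta)$ be admissible, and suppose that $x\in\Omega_0$ is not settled at $(r,\delta)$. Then the probe at $x$ succeeds with probability at least $3/16$ when $\xi$ is uniform on $\{\pm n^{-1/2}\}^n$. It also succeeds for at least one coordinate vector $\xi$.*

**Proof** Let $\hat g,\hat H,\hat T$ be the first three derivatives of $\psi$ at $0$. Then $\hat H=A^{-1/2}H(x)A^{-1/2}\preceq I$. The substitution $h=Wu$ gives $\|h\|_A^2=\delta\|u\|^2$, and it turns (4) into
$$\|\hat g\|\le6,\qquad \hat H\succeq-3I,\qquad |\hat T[u]^3|\le\tau\|u\|^3\ \text{ for all }u. \tag{5}$$
For the second inequality, note that $A$ equals $(\delta/r^2)I$ on the eigenspaces of $H(x)$ with negative eigenvalues.

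For $\|u\|\le1$, admissibility gives $\|\nabla^3\psi(u)-\hat T\|\le r^3\omega(r)/\delta\le\frac12$. Consequently $\|D-\hat T[\xi]\|\le\frac12$, and
$$|\psi(u)-E(u)-P(u)|\le\tfrac1{12},\qquad\text{where}\quad E(u)=\tfrac12u^T\hat Hu,\quad P(u)=\hat g^Tu+\tfrac16\hat T[u]^3 .$$

Suppose that the probe fails, and let $u\in U$. We have $\psi(\pm u)>-1$, while $E$ is even and $P$ is odd. Hence $E(u)-|P(u)|>-\frac{13}{12}$. Since $E(u)\le\frac12$, we obtain
$$|P(u)|\le2,\qquad u^T\hat Hu\ge-3\qquad(u\in U).$$
The choice $u=u_2$ gives $\hat H\succeq-3I$. The identity $3\|\hat g\|=8P(u_1/2)-P(u_1)$ gives $\|\hat g\|\le6$. It follows that
$$|\hat T[u]^3|\le6(2+6)=48\qquad(u\in U). \tag{6}$$
By polarization,
$$6\,\hat T[\xi,v,v]=8\,\hat T[(\xi+v)/2]^3+8\,\hat T[(\xi-v)/2]^3-2\,\hat T[\xi]^3 ,$$
so $|\hat T[\xi,v,v]|\le144$. Therefore $\|D\|=|v^TDv|\le144.5$ and $\|\hat T[\xi]\|\le145$.

Thus, if one of the first two inequalities in (5) is violated, the probe succeeds for every $\xi$. Otherwise there is a unit vector $u$ with $|\hat T[u]^3|>\tau$. The vector $z=\hat T[u,u,\cdot]$ then satisfies $\|z\|>290\sqrt n$. Since $\|\hat T[\xi]\|\ge|z^T\xi|$, the probe succeeds whenever $|z^T\xi|\ge\|z\|/(2\sqrt n)$.

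Some coordinate vector has this property. For random signs, the variable $Z=n(z^T\xi)^2/\|z\|^2$ has $\mathbb EZ=1$ and $\mathbb EZ^2\le3$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\frac14)\ge(\frac34)^2/3=\frac3{16}$. □

**Lemma 3.3** *For each admissible pair $(r,\delta)$ of the grid, the expected number of indices $i$ for which $b_i$ is not settled at $(r,\delta)$ is at most*
$$\frac{16\,\Gamma}{3\,\delta\,\pi(r,\delta)} .$$

**Proof** Let $I_i$ indicate that $b_i$ is not settled. Let $S_i$ indicate that this pair is drawn in cycle $i$ and the probe succeeds. The point $b_i\in\Omega_0$ is fixed before the draw, so Lemma 3.2 gives $\mathbb ES_i\ge\frac3{16}\pi(r,\delta)\,\mathbb EI_i$. Each such success lowers $f$ by at least $\delta$, whence $\sum_iS_i\le\Gamma/\delta$. Summing over $i$ proves the claim. □

Being settled at one scale does not yield (1), since a lower point may lie behind a barrier higher than $\delta$. The next lemma combines all larger scales. The scale used for a displacement $h$ depends on the curvature of $f$ along $h$.

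**Lemma 3.4** *Let $T$ be $L$-Lipschitz on $\mathbb R^n$, and let $\sigma>0$ satisfy $\sigma\ge2L$. Given $r_0>0$, put $r_m=2^mr_0$ and $\delta_m=\sigma r_m^4$. If $x$ is settled at $(r_m,\delta_m)$ for all $m\ge0$, then*
$$f(x+h)\ge f(x)-37\delta_0-(\tau^2+2)\,\sigma\|h\|^4\qquad\text{for all }h\in\mathbb R^n. \tag{7}$$

**Proof** All derivatives are taken at $x$. Let $h\ne0$ and
$$Q=h^TH_+h+\sigma r_0^2\|h\|^2 .$$
Choose the least $m\ge0$ for which $S:=\sigma r_m^2\|h\|^2\ge Q$. Then $S\le4Q$. This follows from minimality if $m\ge1$, and from the definition of $Q$ if $m=0$.

For the matrix $A$ of the pair $(r_m,\delta_m)$ we have $\|h\|_A^2=h^TH_+h+S\le2S$. Also $\delta_m^{1/2}=S/(\sigma^{1/2}\|h\|^2)$. The third inequality in (4) therefore gives
$$|T[h]^3|\le2^{3/2}\tau(\sigma S)^{1/2}\|h\|^2\le2^{5/2}\tau(\sigma Q)^{1/2}\|h\|^2 .$$
Since $2^{5/2}<6$, it follows that
$$\tfrac16|T[h]^3|\le\tfrac14Q+\tau^2\sigma\|h\|^4 . \tag{8}$$
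The first two inequalities in (4), at $(r_0,\delta_0)$, give
$$|g^Th|\le6(\delta_0Q)^{1/2}\le\tfrac14Q+36\delta_0$$
and
$$\tfrac12h^THh\ge\tfrac12Q-2\sigma r_0^2\|h\|^2\ge\tfrac12Q-\delta_0-\sigma\|h\|^4 .$$
Insert these three estimates into
$$f(x+h)\ge f(x)+g^Th+\tfrac12h^THh+\tfrac16T[h]^3-\tfrac L{24}\|h\|^4 .$$
The terms in $Q$ cancel, and (7) follows. □

We now come to the main result.

**Theorem 3.5** *Let $f\in C^2$, let $\Omega_0$ be compact, and let $\{x_k\}$ be generated by Algorithm NMP under Conditions 1 and 2.*

*(a) In every run, $\{x_k\}$ is bounded, and each limit point $x_*$ lies in $\Omega_0$ and satisfies $g(x_*)=0$ and $H(x_*)\succeq0$. Unless $\{f(a_i)\}$ is eventually constant, no limit point is a local maximum.*

*(b) In every run, if $H$ is nonsingular at some limit point, then $\{x_k\}$ converges to a local minimum point.*

*(c) If $f\in C^3$, then almost surely every limit point satisfies the third order necessary conditions.*

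*(d) Suppose that $T$ is $L$-Lipschitz on $\mathbb R^n$, and put $\Lambda=\max\{4L,\theta\}$ and $K=10^5n\Lambda$. Almost surely, every limit point satisfies*
$$f(y)\ge f(x_*)-K\|y-x_*\|^4\qquad\text{for all }y\in\mathbb R^n .$$

*(e) Under the assumption of (d), let $\pi$ be the default distribution. For every $\varepsilon>0$, the expected number of indices $i$ for which $x=b_i$ violates (1) is at most*
$$C\,\frac\Gamma\varepsilon\Big(1+\log^2\frac\Lambda\varepsilon\Big)\Big(1+\log^2\frac\Lambda\theta\Big),$$
*where $C$ is an absolute constant. If $L$ and $\varepsilon$ are known, $\pi$ can be chosen so that the bound becomes $C\Gamma/\varepsilon$.*

**Proof** (a) The first statement follows from Lemma 3.1 and continuity. Each limit point $x_*$ is a limit of a subsequence of $\{a_i\}$. If $\{f(a_i)\}$ is not eventually constant, then $f(a_i)>f(x_*)$ for all $i$. So $x_*$ is not a local maximum.

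(b) Such a limit point has a positive definite Hessian. It is therefore a strict local minimum point and an isolated stationary point. Every sufficiently small closed annulus around it contains no limit point, and hence only finitely many iterates. Since the steps tend to zero, the sequence eventually stays inside the inner ball of the annulus. Thus it converges.

(c) The grid is countable. By Lemma 3.3, the following holds almost surely: for each admissible pair, all but finitely many $b_i$ are settled. By closedness and Lemma 3.1(c), every limit point is then settled at every admissible pair of the grid. We work on this event in (c) and (d).

Let $x_*$ be a limit point and let $d$ be a unit vector with $H(x_*)d=0$. For $r=2^j$, take the least $\delta$ that makes $(r,\delta)$ an admissible pair of the grid. Then $\delta\le\max\{\theta r^4,4r^3\omega(r)\}$ and $\|d\|_A^2=\delta/r^2$. By (4),
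$$|T(x_*)[d]^3|\le\tau\delta/r^3\le\tau\max\{\theta r,4\omega(r)\}.$$
Letting $j\to-\infty$ gives $T(x_*)[d]^3=0$.

(d) Let $\sigma=2^l\theta$, where $l\ge0$ is the least integer with $\sigma\ge2L$. Then $\Lambda/2\le\sigma\le\Lambda$ and $(\tau^2+2)\sigma\le K$. Since $\omega(r)\le Lr$, all pairs $(2^j,\sigma2^{4j})$ are admissible. So Lemma 3.4 applies at each limit point with $r_0=2^j$, for every $j$. Let $j\to-\infty$ in (7).

(e) Keep this $\sigma$, and let $r_0=2^{j_0}$ be the largest power of two with $37\sigma r_0^4\le\varepsilon$. Then $\delta_0>\varepsilon/592$. By Lemma 3.4, a point that violates (1) fails to be settled at $(r_m,\delta_m)$ for some $m\ge0$. By Lemma 3.3, the expected number of such points $b_i$ is at most
$$\frac{16\,\Gamma}{3\,\delta_0}\sum_{m\ge0}\frac{16^{-m}}{\pi(r_m,\delta_m)} . \tag{9}$$
For the default distribution, $1/\pi(r_m,\delta_m)$ is at most an absolute constant times $(1+j_0^2)(1+m^2)(1+l^2)$. Moreover $|j_0|=O(1+|\log(\Lambda/\varepsilon)|)$ and $l\le\log_2(\Lambda/\theta)$. This proves the first bound.

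If $L$ and $\varepsilon$ are known, choose $\pi$ with $\pi(r_m,\delta_m)\ge2^{-m-2}$ for all $m$. Then (9) is at most $25\Gamma/\delta_0$. □

Part (e) counts all violations in the infinite run, which gives an output rule. If $B$ is the bound in (e), a point chosen uniformly from the first $\lceil2B\rceil$ points $b_i$ satisfies (1) with probability at least $1/2$.

**Remark.** Let us compare these bounds with [1] and [3], under the assumption of (d) and omitting logarithmic factors.

Suppose that $x$ is settled at $(r,\sigma r^4)$. Then (4) gives $|T(x)[h]^3|\le821\sqrt n\,\sigma r$ for all unit vectors $h$ in the span of the eigenvectors of $H(x)$ with eigenvalues at most $\sigma r^2$. By Lemma 3.3, this cubic term is brought below $\zeta$ in $O(n^2\Lambda^3\Gamma\zeta^{-4})$ cycles in expectation. The analysis in [1], which is stated for the larger Frobenius norm, gives $n^6$ in place of $n^2$ for the same quantity.

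Next take $R=\zeta/K$ and $\varepsilon=\zeta R^3$ in (e). After $O(n^3\Lambda^3\Gamma\zeta^{-4})$ cycles in expectation, we reach a point with $f(x+h)\ge f(x)-2\zeta R^3$ for all $\|h\|\le R$. This is a third order guarantee of the kind studied in [3], with the same exponent of $\zeta$. It is obtained without global minimization of a cubic model.

## 4 Computation of the search directions

Conditions 1 and 2 are easy to meet. Fix $c>0$ and put $\lambda_-=\max\{0,-\lambda_{\min}(H)\}$. Let $q$ be a unit eigenvector for $\lambda_{\min}(H)$ with $g^Tq\le0$, and define
$$s=-(H_++cI)^{-1}g,\qquad d=\lambda_-^{1/2}\,q . \tag{10}$$

**Proposition 4.1** *If $f\in C^2$ and $\Omega_0$ is compact, the directions (10) satisfy Conditions 1 and 2.*

**Proof** The sign requirements are immediate. We have $\|s\|\le\|g\|/c$, $\|d\|^2=\lambda_-$ and
$$w\ge\frac{\|g\|^2}{\|H\|+c}+\frac{\lambda_-^2}2 .$$
Since $g$ and $H$ are bounded on $\Omega_0$, both conditions follow. □

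A probe needs one gradient, two Hessians, twelve new function values, two symmetric eigendecompositions and a few matrix products. Its arithmetic cost is thus $O(n^3)$, with the usual convention for eigendecompositions. With the directions (10), a cycle uses $O(N)$ gradients and Hessians.

The proof of Theorem 3.5(e) uses Steps 1–3 only through the inequality $f(b_i)\le f(a_i)$. If these steps are omitted and $b_i=a_i$, then (e) also bounds the number of function values, up to a constant factor.

The randomization can be removed at a higher cost.

**Proposition 4.2** *Replace Step 4 by probes at $b_i$ for all coordinate vectors $\xi$ and all grid pairs with $|j|,l\le\log_2(i+2)$. Let $a_{i+1}$ be the best returned point, or $b_i$ if all probes fail. Then parts (a)–(d) of Theorem 3.5 hold in every run, under their respective assumptions.*

**Proof** Lemma 3.1 is unchanged. A fixed admissible pair is tested in all sufficiently late cycles. By Lemma 3.2, each such cycle in which $b_i$ is not settled lowers $f$ by at least $\delta$. There are only finitely many of these cycles. This replaces Lemma 3.3 in the proofs of (c) and (d). □

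## 5 Computational complexity of the constant

For a cubic form $\Phi$, let $\mu(\Phi)=\max_{\|u\|=1}\Phi(u)$. A *$\rho$-approximation* is a unit vector $u$ with $\Phi(u)\ge\mu(\Phi)/\rho$. The best ratio known to us to be attainable in polynomial time is $\rho=O(\sqrt{n/\log n})$ [16]. We show that the attainable values of $K/L$ in (1) correspond to $\rho^2$, up to absolute constants. Arithmetic is exact throughout.

**Proposition 5.1** *Let $K\ge1$, let $\mu(\Phi)\ge19\sqrt K$, and put*
$$f(x)=\|x\|^2-\Phi(x)+\|x\|^4 .$$
*If $x$ satisfies (1) with $\varepsilon=1/(10K)$, then $\Phi(x)>\|x\|^3$.*

**Proof** Suppose that $\Phi(x)\le\|x\|^3$, and put $t=K^{-1/2}$.

First let $\|x\|\le t$. We have $f(x)\ge0$. Take $y=tu$, where $u$ is a unit maximizer of $\Phi$. Then
$$f(y)+K\|y-x\|^4\le t^2-19\sqrt K\,t^3+t^4+16Kt^4\le-1/K ,$$
which contradicts (1).

Now let $\|x\|>t$. The function $p(\nu)=f(\nu x/\|x\|)$ satisfies $p'(\nu)\ge2\nu-3\nu^2+4\nu^3\ge\nu$ for $\nu\ge0$. Let $y$ be obtained by moving $x$ a distance $t/2$ towards the origin. Then $f(x)-f(y)\ge t^2/4=1/(4K)$, while $K\|y-x\|^4=1/(16K)$. This again contradicts (1). □

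In particular, the origin is a nondegenerate local minimum point of this function and violates (1).

The third derivative of this $f$ is $24$-Lipschitz, and $\Gamma\le\mu(\Phi)^4$ for $x_0=0$. Suppose that some method finds a point satisfying (1), with $K=\kappa L$ and $\kappa\ge1$, in time polynomial in $n$ and $\Gamma/\varepsilon$. For a nonzero form, $\mu(\Phi)$ is within a factor polynomial in $n$ of the largest coefficient in modulus. Hence one of $O(\log n)$ rescalings of $\Phi$ satisfies $19\sqrt K\le\mu(\Phi)\le38\sqrt K$.

Run the method on each rescaling and keep the best normalized output. By Proposition 5.1, this gives a $38\sqrt{24\kappa}$-approximation in time polynomial in $n$ and $\kappa$. So a value $\kappa=O(n^{1-c})$ with $c>0$ would improve on [16] by a power of $n$.

The converse also holds.

**Proposition 5.2** *Suppose that a routine returns $\rho$-approximations, where $\rho\ge1$. If the probe may call this routine and evaluate $n$ further Hessians, then parts (d) and (e) of Theorem 3.5 hold with $K=((49\rho)^2+2)\Lambda$.*

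**Proof** Only pairs with $\delta\ge2Lr^4$ are used in (d) and (e). For these, $\|\nabla^3\psi(u)-\hat T\|\le\|u\|/2$. Let $\xi_1,\dots,\xi_n$ be the coordinate vectors, and put
$$D_j=\sqrt n\,\big(\nabla^2\psi(\xi_j/\sqrt n)-\nabla^2\psi(0)\big),\qquad \Phi(u)=\sum_{j=1}^n(\xi_j^Tu)\,u^TD_ju .$$
Then $\|D_j-\hat T[\xi_j]\|\le1/(4\sqrt n)$. Hence $|\Phi(u)-\hat T[u]^3|\le\frac14$ on the unit sphere.

Add a $\rho$-approximation for $\Phi$ to the set $U$. If the probe fails, then (6) holds for this vector as well. Therefore $\mu(\Phi)\le48.25\rho$, and $|\hat T[u]^3|\le49\rho\|u\|^3$ for all $u$. So at an unsettled point, with $\tau=49\rho$ in (4), the probe always succeeds. Lemmas 3.3 and 3.4 and the proofs of (d) and (e) apply with this value of $\tau$. □

## 6 Conclusions

A probe of cost $O(n^3)$ strengthens the convergence theorem of Ferris, Lucidi and Roma while using the same information about $f$. With a compact level set and a continuous third derivative, the limit points are almost surely third order stationary. If that derivative is also globally Lipschitz, each limit point $x_*$ almost surely minimizes $f+K\|\cdot-x_*\|^4$ over the whole space. The constant $K$ is proportional to $n$, and the expected number of probes needed for an approximate version is bounded independently of $n$.

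We have not optimized the absolute constants and report no numerical experiments. We do not know whether the order $\Gamma/\varepsilon$ is optimal when $K$ is proportional to $n$. For large problems, it would be useful to implement the probe with Hessian–vector products in place of eigendecompositions.
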